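# Lie Algebraic Conditions for Global Sampled-Data Feedback Stabilization, and Their Optimality in the Nondegenerate Single-Input Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth control-affine systems with drift and unconstrained inputs that admit a smooth weak control Lyapunov function $V$. We give a Lie algebraic condition under which one time-varying sampled-data feedback stabilizes the system globally, for all sampling schedules. It contains the semi-global conditions of Tsinias–Theodosis and Chrysafi–Tsinias for smooth $V$. For single-input systems with $V$ nondegenerate along the control field, we determine exactly which leading terms, and which Newton polygons, of the Lie derivatives of $V$ guarantee stabilizability. Each remaining one is realized by a polynomial system that cannot be stabilized.

## I. Introduction

The Artstein–Sontag theorem [1], [2] has been extended in several works by allowing Lie brackets in the Lyapunov inequality and sampling in the feedback [3]–[9]. We study this question for smooth ($C^\infty$) systems

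$$\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad (x,u)\in\mathbb R^n\times\mathbb R^m,\qquad f(0)=0. \tag{1.1}$$

Vector fields act on functions as derivations, and $\mathrm{ad}_XY=[X,Y]=XY-YX$. When $m=1$ we write $g$ for $g_1$.

Our starting point is the following theorem of Tsinias and Theodosis ([4, Proposition 3]; see also [5]). Let $m=1$ and let $V$ be smooth, positive definite and proper. At each $x\ne0$ with $(gV)(x)=0$, suppose that $(fV)(x)<0$ or that, for some $N\ge1$,

$$(\Delta_1\cdots\Delta_kV)(x)=0 \tag{1.2}$$

for all Lie monomials $\Delta_j\neq g$ in $f,g$ of total length at most $N$, and one of the following holds:

- **(P1)** $(f^{N+1}V)(x)<0$;
- **(P2)** $N$ is odd and $((\mathrm{ad}_g^Nf)V)(x)\ne0$;
- **(P3)** $N$ is even and $((\mathrm{ad}_g^Nf)V)(x)<0$;
- **(P4)** $(f^{N+1}V)(x)=0$ and $((\mathrm{ad}_f^Ng)V)(x)\ne0$.

Then (1.1) is semi-globally asymptotically stabilizable by sampled-data feedback (SDF-SGAS).

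The closest later result is due to Chrysafi and Tsinias [6, Proposition 2]. They add to this list certain sums of brackets of length $N+1$ that contain $g$ an odd number of times. In [7], conditions (P1)–(P4) are used with discontinuous, piecewise smooth functions. Nonsmooth Lyapunov functions defined through brackets are studied in [8], [9], chiefly for driftless systems. Related higher order decrease conditions appear in work on small-time attainability [10].

In this paper we ask how far such a list can be extended. Proposition 2 gives a sufficient condition for any number of inputs, with a global conclusion. It contains [4, Proposition 3] and [6, Proposition 2]. For $m=1$ and $g^2V\neq0$ at the points in question, Proposition 3 shows that it is the best possible condition on a leading term of the Lie derivatives of $V$, and the best possible condition on their Newton polygon. Both are computed after a canonical feedback transformation. Corollaries 1 and 2 give explicit tests, several of which need no hypothesis like (1.2). Corollary 3 extends the two three-dimensional applications in [4] to every dimension. We do not treat nonsmooth $V$, or the bounded feedback of [6, Proposition 3].

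Several of our tools are classical. Weights and sign reversals come from local controllability theory [11]. Conjugating the drift by the control flows is Goh's transformation [12]; see [13] for the associated expansions. Systems whose states are iterated integrals are a standard source of counterexamples [14]. The invariance argument and the damping feedback follow the idea of Jurdjevic and Quinn [15]. Our contribution is the sign-free conditions (Q2) and (Q3) below, and the proof that, with the sign condition (Q1), they form a complete list in the nondegenerate single-input case.

Section II contains the statements and Section III the proofs.

## II. Definitions and Main Results

Piecewise constant inputs are understood to have finitely many jumps on bounded intervals.

**Definition 1.** System (1.1) is *globally asymptotically stabilizable by sampled-data feedback* (SDF-GAS) if there is a map $\omega:\mathbb R^+\times\mathbb R^n\to\mathbb R^m$, piecewise constant in its first argument, with the following property. For every partition $0=T_1<T_2<\cdots$ with $T_i\to\infty$, the solutions of (1.1) with

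$$u(t)=\omega(t-T_i,x(T_i)),\qquad t\in[T_i,T_{i+1}), \tag{2.1}$$

exist for all $t\geq0$. Moreover, for all $\varepsilon,C>0$ there are $\delta,T>0$, independent of the partition, such that

$$|x(0)|\le\delta\ \Rightarrow\ \sup_{t\ge0}|x(t)|\le\varepsilon,\qquad |x(0)|\le C\ \Rightarrow\ \sup_{t\ge T}|x(t)|\le\varepsilon .$$

This implies both properties studied in [4], SDF-SGAS and its weak global variant. We obtain it from an open-loop property.

**Assumption 1.** There is a continuous, positive definite and proper $V$ such that, whenever $0<L'<L$, each point of $\{V<L\}$ can be steered into $\{V<L'\}$ by a piecewise constant input without leaving $\{V<L\}$.

**Proposition 1.** *Under Assumption 1, system (1.1) is SDF-GAS. For any $\theta>1$ the feedback can be chosen so that $V(x(t))\le\theta V(x(0))$ for all $t\geq 0$.*

This auxiliary result is a version of the principle that asymptotic controllability implies stabilizability; compare [16], [17] and [4, Proposition 2].

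**Definition 2.** A smooth, positive definite and proper $V$ is a *weak control Lyapunov function* (weak CLF) if

$$(g_1V)(x)=\dots=(g_mV)(x)=0\ \Rightarrow\ (fV)(x)\le0. \tag{2.2}$$

We then set

$$Z:=\{x\ne0:\ (fV)(x)=0,\ (XV)(x)=0\ \ \forall X\in \mathrm{Lie}\{g_1,\dots,g_m\}\}.$$

Condition (2.2) need not provide a locally bounded feedback with $\dot V\le0$, even away from the origin. An example is $\dot x=xy$, $\dot y=u$, $V=x^2+y^4$.

A *frame* at $x$ consists of fields $F=f+\sum_i\alpha_ig_i$ and $G_i=\sum_j\beta_{ij}g_j$, $i=1,\dots,m$, with coefficients smooth near $x$. For instance, $(f,g_1,\dots,g_m)$ is a frame.

**Definition 3.** A point $x\in Z$ is of *finite type* in either of two cases.

- The matrix $((g_ig_jV)(x))$ is invertible. Then $x$ is *nondegenerate*, or of type 2, and we put $\phi_j:=g_jV$.
- We have $m=1$ and $(g^\kappa V)(x)\ne0$ for some $\kappa\geq1$. The least such $\kappa$ is the type of $x$, and we put $\phi_1:=g^{\kappa-1}V$.

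The two cases agree when both apply. The *adapted frame* is the unique frame with

$$G_i\phi_j=\delta_{ij},\qquad F\phi_j=0. \tag{2.3}$$

It is defined on the open set where $(g_i\phi_j)$ is invertible. For $m=1$ it is $G=g/(g\phi_1)$, $F=f-(f\phi_1)G$.

We next index the Lie derivatives of $V$. A *letter* is a sequence $I=(i_1,\dots,i_k)$ in $\{1,\dots,m\}$, with $k\ge0$. The letter of length zero is written $0$. For $m=1$ we identify each letter with its length. A *word* is a sequence $w=(I_1,\dots,I_a)$ of $a\ge1$ letters. Its *bidegree* is $(a,b)$, where $b$ is the total length of its letters. Given a frame, set

$$Y_I:=\mathrm{ad}_{G_{i_1}}\cdots\mathrm{ad}_{G_{i_k}}F,\qquad Y_w:=Y_{I_1}\cdots Y_{I_a}.$$

Thus $Y_0=F$, and $Y_w$ contains $F$ exactly $a$ times and the $G_i$ exactly $b$ times.

A *weight* is a pair $(p,q)$ of positive integers. It assigns to $w$ the degree $|w|:=pa+qb$. A *form* of degree $d$ is a nonzero real function on words, supported on $\{|w|=d\}$. Each form is considered together with its weight.

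**Definition 4.** Fix a frame at $x$. Let $\Gamma(x)$ be the set of bidegrees of the words with $(Y_wV)(x)\ne0$, and suppose that it is nonempty. The *Newton polygon* at $x$ is the convex hull of $\Gamma(x)+[0,\infty)^2$. Given a weight, let $d$ be the least value of $pa+qb$ on $\Gamma(x)$. The *leading form* at $x$ is the form of degree $d$ given by $\ell(w):=(Y_wV)(x)$ for $|w|=d$. Both objects are called *adapted* when the frame is adapted.

To define the sign of a form, introduce noncommuting variables $e_I$. For a finite, possibly empty, list $\gamma=((i_1,s_1),\dots,(i_r,s_r))$ of indices and real numbers, put

$$\Lambda_\gamma:=\sum_{k_1,\dots,k_r\ge0}\frac{s_1^{k_1}\cdots s_r^{k_r}}{k_1!\cdots k_r!}\,e_{(i_1^{k_1},\dots,i_r^{k_r})},$$

where $i^k$ means $i$ repeated $k$ times. The empty list gives $e_0$. Let $\mathcal S$ be the set of formal series

$$S=\exp(t_1\Lambda_{\gamma_1})\cdots\exp(t_\nu\Lambda_{\gamma_\nu}),\qquad \nu\geq1,\quad t_j\ge0. \tag{2.4}$$

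Write $S_w$ for the coefficient of $e_{I_1}\cdots e_{I_a}$ in $S$, and $\ell(S):=\sum_w\ell(w)S_w$. This is a polynomial in the parameters $t$ and $s$. For $m=1$ it reads

$$\ell(S)=\sum_{w=(k_1,\dots,k_a)}\ell(w)\int_{0<\tau_1<\dots<\tau_a<T}\prod_{j=1}^a\frac{v(\tau_j)^{k_j}}{k_j!}\,d\tau . \tag{2.5}$$

Here $T=\sum t_j$, and $v$ is the step function whose $j$-th step has length $t_j$ and height equal to the sum of the real numbers in $\gamma_j$.

**Definition 5.** A form $\ell$ is *nonnegative* if $\ell(S)\ge0$ for all $S\in\mathcal S$. It is *obstructive* if it is nonnegative and vanishes on every word whose first or last letter is $0$.

Our main result is the following.

**Proposition 2.** *Let $V$ be a weak CLF for (1.1). Suppose that each $x\in Z$ has one of the following properties.*

- **(Q1)** *For some frame and weight, there is a leading form at $x$ that is not nonnegative.*
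- **(Q2)** *The point $x$ is of finite type, and some adapted leading form at $x$ is nonzero on a word that begins with $0$.*
- **(Q3)** *The point $x$ is nondegenerate, and some adapted leading form at $x$ is nonzero on a word that ends with $0$.*
- **(Q4)** *The point $x$ is nondegenerate, and its forward orbit under the adapted field $F$ leaves $Z$ or meets a point satisfying (Q1) or (Q3).*

*Then Assumption 1 holds with this $V$, and (1.1) is SDF-GAS.*

At a nondegenerate point, therefore, any adapted leading form that is not obstructive suffices. For Newton polygons the corresponding exceptional set is

$$\mathcal B:=\{(1,2),(2,2)\}\cup\{(a,b):\ a\ge1,\ b\ge4,\ b\text{ even}\}.$$

To state the converse, let $m=1$. Let $\mathcal P$ be a family of forms closed under positive multiples, or a family of Newton polygons. Call $\mathcal P$ *sufficient* if the following holds in every dimension: whenever a system has a weak CLF such that each $x\in Z$ is nondegenerate and has an adapted leading form (respectively, its adapted polygon) in $\mathcal P$, the system is SDF-GAS.

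**Proposition 3.** *Let $m=1$.*

*(a) A family of forms is sufficient if and only if it contains no obstructive form.*

*(b) A family of polygons is sufficient if and only if each of its members has a vertex outside $\mathcal B$.*

*When a family is not sufficient, there is a counterexample with polynomial $f$ and $V$ and constant $g$. In it, some states arbitrarily near the origin cannot be driven to the origin, even asymptotically.*

The conditions can often be checked as follows.

**Corollary 1.** *Let $V$ be a weak CLF. System (1.1) is SDF-GAS if each $x\in Z$ satisfies one of the following conditions, where (iii)–(vi) concern $m=1$.*

- *(i) The Newton polygon of some frame has a vertex $(a,b)$ with $b$ odd.*
- *(ii) The point $x$ is nondegenerate and its adapted polygon has a vertex outside $\mathcal B$.*
- *(iii) The sequence $(f^jV)(x)$, $j\ge1$, has a first nonzero term, and it is negative.*
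- *(iv) The sequence $((\mathrm{ad}_g^kf)V)(x)$, $k\ge1$, has a first nonzero term, and it is negative or has odd index.*
- *(v) For some $N\geq1$, $((\mathrm{ad}_f^Ng)V)(x)\ne0$ and $(f^jV)(x)=0$ for $1\le j\le2N-1$.*
- *(vi) The point $x$ is of finite type and, in the adapted frame, $(F^jV)(x)\ne0$ or $((\mathrm{ad}_F^jG)V)(x)\ne0$ for some $j\ge1$.*

**Remark 1.** Under the hypotheses of [4, Proposition 3] or [6, Proposition 2], $V$ is a weak CLF. The products required to vanish there include all products of the fields $\mathrm{ad}_g^kf$ of total length at most $N$. So, for the frame $(f,g)$ and $x\in Z$, the set $\Gamma(x)$ lies in $\{a+b\ge N+1\}$.

Property (P1) is then a case of (iii). Properties (P2), (P3) and Property P2(iii) of [6] are cases of (iv). Suppose that (P1) fails. Then (P4) and Property P2(i) of [6] force the least $b$ on $\Gamma(x)\cap\{a+b=N+1\}$ to be odd, while Property P2(ii) of [6] forces the greatest such $b$ to be odd; see Lemma 1(d) below. These are cases of (i). By Lemma 1(b), both earlier results use only instances of (Q1) for the frame $(f,g)$ and the weight $(1,1)$.

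For $m=1$ and the weight $(1,1)$, a form of degree $N+1$ has $2^N$ coefficients. In low degrees at most one ray of forms is obstructive.

**Corollary 2.** *Let $m=1$ and $(p,q)=(1,1)$. No form of degree 1 or 2 is obstructive. In degrees 3, 4, 5 and 6, the obstructive forms are the positive multiples of the indicator functions of the words $(2)$, $(1,1)$, $(4)$ and $(2,2)$, respectively.*

We finally give two applications.

**Corollary 3.** *(a) Let $m=1$ and let $V$ be a weak CLF with $DV\ne0$ on $Z$. Suppose that for each $x\in Z$ there is $r\ge1$ such that*

$$\mathrm{span}\{(\mathrm{ad}_f^jg)(x):0\le j\le r\}=\mathbb R^n,\qquad (f^jV)(x)=0,\quad 1\le j\le2r-1.$$

*Then (1.1) is SDF-GAS.*

*(b) Let $p_1,\dots,p_r$ be distinct odd positive integers. Let $a_1,\dots,a_r$ be smooth, with $a_i(x,0)\ne0$ for all $x\in\mathbb R^r$. Then the following system is SDF-GAS:*

$$\dot x_i=a_i(x,y)\,y^{p_i},\quad i=1,\dots,r,\qquad \dot y=u. \tag{2.6}$$

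Corollary 1 of [4] is the case $n=3$, $r=2$ of (a). Corollary 2 of [4] follows from the case $r=2$, $p_2=1$ of (b).

**Remark 2.** Proposition 3 describes what a leading form can guarantee. A particular system with obstructive forms may still be stabilizable. Consider

$$\dot x_1=-x_2+y^2,\quad \dot x_2=x_1,\quad \dot y=u,\qquad V=\tfrac12(x_1^2+x_2^2+y^2).$$

Here $fV=x_1y^2$, $Z=\{y=0\}\setminus\{0\}$ and $F=f$. From a point of $Z$ with $x_1>0$, no input decreases $V$ in small time, so the method of [4]–[6] does not apply to this $V$. However, each orbit of $F$ in $Z$ meets $\{x_1<0\}$, where (iv), and hence (Q1), holds. Thus (Q4) holds throughout $Z$.

**Remark 3.** In (Q3), nondegeneracy cannot be weakened to finite type. Put $\psi=z+yz^2+y^3$ and consider

$$\dot\rho=\rho\psi^2,\quad\dot z=y,\quad\dot y=u,\qquad V=\rho^2+z^4+\psi^4 .$$

Then $gV=0$ exactly when $\psi=0$, and there $fV=4z^3y\le0$. All points of $Z=\{z=y=0,\ \rho\ne0\}$ have type 12, with $F=f$ and $G=g/12!$. The adapted leading form for the weight $(1,1)$ is supported on the word $(1,1,0)$. Yet $|\rho|$ never decreases.

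## III. Proofs

*Proof of Proposition 1.* Put $c_j=\theta^{j/2}$ for $j\in\mathbb Z$. Since $f(0)=0$, there is $r_j\in(0,c_{j-1})$ such that zero-input solutions from $\{V\le r_j\}$ stay in $\{V\le c_{j-1}\}$ for one unit of time. By Assumption 1, continuous dependence and compactness, $\{V\le c_j\}$ is covered by finitely many closed balls $B_{jl}$ with the following property. One piecewise constant input on $[0,\tau_{jl}]$ steers all of $B_{jl}$ into $\{V<r_j\}$ within $\{V<c_{j+1}\}$. The union $A_j$ of all these trajectories is compact, and

$$\{V\le c_j\}\subset A_j\subset\{V<c_{j+1}\}.$$

For $x\ne0$, let its *level* $j(x)$ be the least $j$ with $x\in A_j$. Among the trajectories defining $A_{j(x)}$ that pass through $x$, choose one whose remaining duration $\tau(x)$ is least. It exists by compactness. The *block* of $x$ is the remaining input of this trajectory, followed by zero input for one unit of time.

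During this block the state stays in $A_{j(x)}$, and from time $\tau(x)$ on it lies in $A_{j(x)-1}$. At a time $s<\tau(x)$, either the state lies in $A_{j(x)-1}$, or its value of $\tau$ is at most $\tau(x)-s$.

Let $\omega(\cdot,x)$ consist of the block of $x$, then the block of the point reached, and so on. The block of the origin is the zero input.

For any partition, the input (2.1) is a succession of blocks, some of them cut short by sampling. Their starting times $s_1<s_2<\cdots$ have no finite accumulation point. If some $x(s_\nu)$ is zero, the state stays at zero. Until then, the levels $j(x(s_\nu))$ do not increase, and while the level is constant the quantity $s_\nu+\tau(x(s_\nu))$ does not increase. Hence the blocks of level $j$ last at most $\Theta_j:=1+\max_l\tau_{jl}$ in total.

With $j_0=j(x(0))$ we obtain $V(x(t))<c_{j_0+1}=\theta c_{j_0-1}<\theta V(x(0))$. We also obtain $x(t)\in A_j$ for $j<j_0$ and $t\ge\Theta_{j+1}+\dots+\Theta_{j_0}$. These bounds do not depend on the partition. ∎

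The remaining proofs use two lemmas.

**Lemma 1.**

*(a) If $\ell$ is a finitely supported function on words and $\ell(S)=0$ for all $S\in\mathcal S$, then $\ell=0$.*

*(b) If a form is nonnegative, so are its restrictions to the bidegree with least $b$ and to the bidegree with greatest $b$ in its support.*

*(c) Let a form be supported on one bidegree $(a,b)$. If it is nonnegative, then $b$ is even. If it is obstructive, then $(a,b)\in\mathcal B$.*

*(d) A Lie monomial containing $F$ exactly $a\ge1$ times and the $G_i$ exactly $b$ times is a linear combination, with constant coefficients, of operators $Y_w$ of bidegree $(a,b)$.*

*Proof.* (a) Given $w=(I_1,\dots,I_a)$, take $\nu=a$ in (2.4), and let $\gamma_j$ have the index sequence $I_j$. In the polynomial $\ell(S)$, the product of all parameters $t$ and $s$, each to the first power, has coefficient $\ell(w)$.

(b) Multiplying all parameters $s$ by $\delta$ multiplies $S_w$ by $\delta^b$. Divide $\ell(S)$ by the relevant power of $\delta$ and let $\delta\to0^+$ or $\delta\to\infty$.

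(c) If $b$ is odd, the choice $\delta=-1$ reverses the sign of $\ell(S)$. By (a), the form is then not nonnegative.

Now let $\ell$ be obstructive. Then $b\ne0$, and it remains to exclude $b=2$, $a\ge3$. In that case every word in the support has the shape $w=((i),0,\dots,0,(j))$. Fix such a word and take

$$S=\exp(t\Lambda_{\gamma})\exp(e_0)\exp(t\Lambda_{\gamma'}),\qquad \gamma=((i,1)),\quad\gamma'=((j,s)).$$

Terms whose first and last letters come from the same factor are $O(t^a)$. Therefore $\ell(S)=t^2s\,\ell(w)/(a-2)!+O(t^3)$, which takes both signs. This is a contradiction.

(d) The span of the $Y_w$ is closed under products. By the Leibniz rule it is also closed under commutators with each $G_i$. Both operations respect the count of factors, so the claim follows by induction on the monomial. ∎

Fix a frame at $x$, a weight, and a product (2.4). For small $\varepsilon>0$, associate with a factor $\exp(t\Lambda_\gamma)$ the following motion:

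1. Follow $G_{i_1},\dots,G_{i_r}$ in turn, for the times $\varepsilon^qs_1,\dots,\varepsilon^qs_r$.
2. Follow $F$ for the time $\varepsilon^pt$.
3. Follow $G_{i_r},\dots,G_{i_1}$ in turn, for the times $-\varepsilon^qs_r,\dots,-\varepsilon^qs_1$.

Let $\Psi_\varepsilon(x)$ be the point reached from $x$ by performing these motions for the factors of $S$, from left to right.

**Lemma 2.** *For every $d$,*

$$V(\Psi_\varepsilon(x))=V(x)+\sum_{|w|\le d}\varepsilon^{|w|}S_w\,(Y_wV)(x)+O(\varepsilon^{d+1}). \tag{3.1}$$

*Proof.* The left side is smooth in $\varepsilon$. If one follows $X_1,\dots,X_k$ in turn for times $\sigma_1,\dots,\sigma_k$, the value of $V$ at the endpoint has the Taylor series $(e^{\sigma_1X_1}\cdots e^{\sigma_kX_k}V)(x)$. By the formal identity $e^Xe^Ye^{-X}=\exp(e^{\mathrm{ad}_X}Y)$, one motion contributes the operator

$$\exp\big(\varepsilon^pt\;e^{\varepsilon^qs_1\mathrm{ad}_{G_{i_1}}}\cdots e^{\varepsilon^qs_r\mathrm{ad}_{G_{i_r}}}F\big).$$

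This is $\exp(t\Lambda_\gamma)$ with $e_I$ replaced by $\varepsilon^{p+qk}Y_I$, where $k$ is the length of $I$. Multiplying these operators gives (3.1). ∎

*Proof of Proposition 2.* Fix $L>0$ and $x_0\in\Omega:=\{V<L\}$. Consider the points reachable from $x_0$ within $\Omega$ by piecewise constant inputs, and let $R$ be the closure of this set relative to $\Omega$. Since $V$ is proper, it attains a minimum $c$ on $R$. By Proposition 1 it suffices to prove that $c=0$.

Suppose that $c>0$, and consider the nonempty compact set

$$K:=R\cap\{V=c\}.$$

We show that $K\subset Z$ and that some point of $K$ violates all of (Q1)–(Q4).

**Step 1: invariance of $R$.** Let $X=\sum_i\alpha_ig_i$ have smooth coefficients on an open subset of $\Omega$. A compact forward arc of $f+X$ is a trajectory of (1.1) with continuous input. If it starts in $R$, it stays in $R$: approximate the initial point by reachable points and the input by step functions.

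The same holds for arcs of $\pm X$. Indeed, they are limits as $\varepsilon\to0^+$ of arcs of $\varepsilon f\pm X$, which are reparametrized arcs of $f\pm X/\varepsilon$.

Let $x\in K$. By the orbit theorem [18], the points joined to $x$ within $\Omega$ by concatenated arcs of the $\pm g_i$ form an immersed submanifold, to which every field in $\mathrm{Lie}\{g_1,\dots,g_m\}$ is tangent. This submanifold lies in $R$, so $V$ has a minimum on it at $x$. Hence all these fields annihilate $V$ at $x$. Forward invariance under $f$ gives $(fV)(x)\ge0$, and (2.2) gives equality. Thus $K\subset Z$.

**Step 2: (Q1) fails on $K$.** Let $\ell$ be a leading form of degree $d$ at $x\in K$. By Step 1, $\Psi_\varepsilon(x)\in R$ for small $\varepsilon>0$. Lemma 2 gives

$$\ell(S)=\lim_{\varepsilon\to0^+}\varepsilon^{-d}\big(V(\Psi_\varepsilon(x))-c\big)\ge0. \tag{3.2}$$

**Step 3: (Q3) fails on $K$.** Let $x\in K$ be nondegenerate and use the adapted frame. Write $\phi=(\phi_1,\dots,\phi_m)$. By (2.2),

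$$FV=fV\le0\quad\text{on }\{\phi=0\}. \tag{3.3}$$

By (2.3), the flow of $F$ preserves $\phi$, and the flow of $G_i$ translates its $i$-th component. Hence $\phi(\Psi_\varepsilon(x))=\phi(x)=0$. It follows that $V$ does not increase along the $F$-orbit of $\Psi_\varepsilon(x)$.

Apply (3.2) to $S\exp(\tau e_0)$. We find that the polynomial $\tau\mapsto\ell(S\exp(\tau e_0))$ is nonnegative and nonincreasing on $[0,\infty)$. It is therefore constant, and its derivative at zero, $\ell(Se_0)$, vanishes for every $S\in\mathcal S$. Since $(FV)(x)=0$, the form vanishes on the one-letter word $(0)$. Lemma 1(a), applied to $w\mapsto\ell(w0)$, shows that it vanishes on all other words ending with $0$.

If $K$ has no point of finite type, Step 2 already gives the contradiction. Otherwise, let $\kappa$ be the least type occurring in $K$, and let $K_0$ be the set of points of $K$ of that type. They share the same $\phi$ and the same adapted frame, defined on an open set $U$. By minimality of $\kappa$,

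$$K\subset\{\phi=0\},\qquad K_0=K\cap U. \tag{3.4}$$

**Step 4: a forward arc of $F$ from each $x\in K_0$ lies in $K$, and (Q4) fails on $K_0$.** Suppose first that $\kappa=2$. By (3.3), $V\le c$ along the whole forward orbit of $x$ in $U$. This orbit therefore stays in $\Omega$, hence in $R$, hence in $K$. Steps 1–3 now show that (Q4) fails.

Suppose next that $\kappa>2$. Then $m=1$, and (Q4) fails because $x$ is degenerate. Since (3.3) is no longer available, we use high-gain damping. Put

$$\eta_\lambda:=\max_{\{V\le L\}}\big(fV-\lambda(gV)^2\big)\ge0 .$$

Then $\eta_\lambda$ decreases to $0$ as $\lambda\to\infty$. Otherwise, for some $\eta>0$, the nested compact sets $\{V\le L,\ fV-\lambda(gV)^2\ge\eta\}$ would have a common point, and this point would violate (2.2).

Let $x_\lambda(\cdot)$ be the solution from $x$ under $u=-\lambda\,gV$. If $c+\eta_\lambda<L$, it exists on $[0,1]$ and, by Step 1, stays there in

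$$R_\lambda:=R\cap\{V\le c+\eta_\lambda\}.$$

Using the flow of $G$ from the hypersurface $\{\phi=0\}$, choose coordinates $(z,y)$ centred at $x$ with $y=\phi$ and $G=\partial_y$. Then $F=A(z,y)\partial_z$, and $\dot z=A(z,y)$ along every trajectory of (1.1), whatever the input. Take a coordinate box $Q=\{|z|\le\delta,\ |y|\le\delta\}\subset\Omega\cap U$. The compact sets $R_\lambda\cap Q$ decrease to $K\cap Q$, so (3.4) gives

$$\mu_\lambda:=\max_{R_\lambda\cap Q}|y|\to0 .$$

Fix $\tau\in(0,1]$ with $\tau\max_Q|A|<\delta$. Once $\mu_\lambda<\delta$, the curve $x_\lambda$ cannot reach the boundary of $Q$ during $[0,\tau]$. By Gronwall's inequality it converges on $[0,\tau]$ to the solution of $\dot z=A(z,0)$, $y=0$, starting at $x$. This is the arc of $F$ from $x$, and it lies in $\bigcap_\lambda R_\lambda=K$.

**Step 5: (Q2) fails at some point of $K_0$.** For $x\in K_0$, put $\Gamma^+(x):=\Gamma(x)+\mathbb N_0^2$ in the adapted frame. By Dickson's lemma, each subset of $\mathbb N_0^2$ stable under addition of $\mathbb N_0^2$ is generated by finitely many minimal elements, and there is no infinite strictly increasing chain of such subsets. We may therefore choose $x\in K_0$ with $\Gamma^+(x)$ maximal under inclusion.

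By continuity of finitely many functions $Y_wV$, we have $\Gamma^+(x')\supset\Gamma^+(x)$ for $x'\in K_0$ near $x$. By maximality and (3.4), equality holds for all $x'\in K$ near $x$.

If $\Gamma(x)$ is empty, (Q2) fails at $x$. Otherwise, take any weight and let $d$ be the degree of the adapted leading form at $x$. Every $Y_wV$ with $|w|<d$ vanishes on $K$ near $x$. Differentiating along the arc of Step 4 gives

$$(Y_{0w}V)(x)=(FY_wV)(x)=0\qquad\text{whenever }|0w|=d.$$

Also $(Y_0V)(x)=0$. So (Q2) fails at $x$.

This point of $Z$ satisfies none of (Q1)–(Q4), a contradiction. ∎

*Proof of Proposition 3.* Sufficiency in (a) follows from (Q1)–(Q3). For (b), every vertex of a Newton polygon is the unique minimizer of $pa+qb$ on it for some weight. The corresponding leading form is supported on that bidegree. If the vertex is outside $\mathcal B$, this form is not obstructive by Lemma 1(c), and Proposition 2 applies.

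For necessity we use a single construction. Let $\ell=\ell_1+\dots+\ell_J$, where the $\ell_j$ are obstructive forms with disjoint supports, a common weight $(p,q)$, and degrees $d_j$. Let $\mathcal W$ be the set of nonempty proper prefixes of words in the support of $\ell$. Take states $\rho$, $y$ and $\xi=(\xi_w)_{w\in\mathcal W}$. We write $wk$ for a word with last letter $k$. Here $w$ may be empty, in which case $\xi_w:=1$ and $|w|:=0$. Define

$$H_j:=\sum_{wk}\ell_j(wk)\,\xi_w\frac{y^k}{k!},\qquad H:=\sum_jH_j,$$

$$\dot y=u,\qquad \dot\xi_{wk}=-|wk|\,\xi_{wk}+\xi_w\frac{y^k}{k!}\quad(wk\in\mathcal W),\qquad\dot\rho=\tfrac12\rho H, \tag{3.5}$$

$$V:=\rho^2+\tfrac12y^2+|\xi|^{2M}.$$

Here $M$ is an integer that bounds both entries of every bidegree in the support of $\ell$.

**$V$ is a weak CLF.** We have $gV=y$. No word in the support ends with $0$, so $H=0$ when $y=0$. No word in $\mathcal W$ begins with $0$, so $|w|\ge p+q\ge2$ on $\mathcal W$, and for $y=0$

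$$\xi\cdot\dot\xi=-\sum_{w\in\mathcal W}|w|\,\xi_w^2+\sum_{w0\in\mathcal W}\xi_w\xi_{w0}\le-2|\xi|^2+|\xi|^2 .$$

Thus (2.2) holds, and $Z=\{y=0,\ \xi=0,\ \rho\ne0\}$. All points of $Z$ are nondegenerate, and the adapted frame is $(f,g)$.

**Leading forms on $Z$.** Take any weight $(p',q')$, with degree function $|\cdot|'$. Let $d'$ be the least degree on the support of $\ell$. Along the motion defining $\Psi_\varepsilon(x)$, $x\in Z$, the flow of $g$ changes only $y$, and $y$ ends at zero. During the flow of $f$ we have $y=\varepsilon^{q'}v(\tau)$ at time $\varepsilon^{p'}\tau$, with $v$ as in (2.5). The functions $\zeta_w=\varepsilon^{-|w|'}\xi_w$, $w\in\mathcal W$, start at zero and satisfy

$$\frac{d\zeta_{wk}}{d\tau}=-\varepsilon^{p'}|wk|\,\zeta_{wk}+\zeta_w\frac{v^k}{k!}.$$

Up to $O(\varepsilon)$, they are therefore the iterated integrals in (2.5). In particular $|\xi|^{2M}=O(\varepsilon^{2M(p'+q')})=O(\varepsilon^{d'+1})$. Since $\rho^2$ is multiplied by $\exp\int H\,dt$, we get

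$$V(\Psi_\varepsilon(x))-V(x)=\rho^2\varepsilon^{d'}\sum_{|w|'=d'}\ell(w)S_w+O(\varepsilon^{d'+1}).$$

Comparing with (3.1) and using Lemma 1(a), we obtain

$$(Y_wV)(x)=\rho^2\ell(w)\qquad\text{for all }|w|'\le d'. \tag{3.6}$$

**No point of $Z$ can be driven to the origin.** Start in $Z$ and apply any locally integrable input, so that $y$ is continuous. Put

$$\tau=\frac{e^{pt}-1}{p},\qquad v(\tau)=e^{qt}y(t),\qquad\tilde\xi_w(\tau)=e^{|w|t}\xi_w(t).$$

Since $|wk|=|w|+p+qk$, equation (3.5) becomes $d\tilde\xi_{wk}/d\tau=\tilde\xi_wv^k/k!$, with zero initial values. Consequently

$$E_j(t):=\int_0^te^{d_js}H_j\,ds$$

equals the right side of (2.5) for the form $\ell_j$, this function $v$, and $T=\tau(t)$. Approximating $v$ uniformly by step functions gives $E_j\ge0$. Integration by parts yields

$$\int_0^tH_j\,ds=e^{-d_jt}E_j(t)+d_j\int_0^te^{-d_js}E_j(s)\,ds\ge0 .$$

Hence $|\rho(t)|\ge|\rho(0)|>0$ for all $t\geq0$.

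**Choice of $\ell$.** For (a), take $J=1$ and let $\ell$ be an obstructive form in the family. By (3.6), the adapted leading form for its weight is a positive multiple of $\ell$ at every point of $Z$.

For (b), take a polygon in the family with all its vertices in $\mathcal B$. To each vertex $(a,b)$ assign a word of that bidegree:

- $(b)$ if $a=1$;
- $(1,1)$ if $(a,b)=(2,2)$;
- $(2,0,\dots,0,b-2)$, with $a$ letters, if $a\ge2$ and $b\ge4$.

Let the $\ell_j$ be the indicator functions of these words, with the weight $(1,1)$. They are obstructive, because (2.5) is either $\frac12(\int v)^2$ or an integral of a product of even powers. By (3.6), at each point of $Z$ the adapted polygon and the given polygon have the same minimum of $p'a+q'b$ for every weight. Hence they coincide. ∎

*Proof of Corollary 1.* We verify the hypothesis of Proposition 2, choosing for each vertex a weight that isolates it. By Lemma 1(c), condition (i) gives (Q1), and condition (ii) gives one of (Q1)–(Q3).

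In (iii), the first nonzero term gives a vertex $(j,0)$ for the frame $(f,g)$. Its form satisfies $\ell(\exp e_0)=(f^jV)(x)/j!<0$. In (iv), the first nonzero term gives a vertex $(1,k)$. For constant $v$ and $T=1$, (2.5) equals $v^k((\mathrm{ad}_g^kf)V)(x)/k!$, which is negative for a suitable $v$. So (Q1) holds in both cases.

In (v), Lemma 1(d) gives $(N,1)\in\Gamma(x)$. Let $a\le N$ be least with $(a,1)\in\Gamma(x)$, and take the weight $(2,2a-1)$. The point $(a,1)$ has degree $4a-1$. Points with $b\ge2$ have degree at least $4a$, and points of $\Gamma(x)$ with $b=0$ have degree at least $4N$. Thus $(a,1)$ is a vertex and (i) applies.

In (vi), suppose that some $(F^jV)(x)$ is nonzero. The least such $j$ gives a vertex $(j,0)$, and (Q2) holds. Otherwise the argument for (v) applies to the frame $(F,G)$. ∎

*Proof of Corollary 2.* The listed forms are obstructive, as shown in the proof of Proposition 3. Conversely, by Lemma 1(b) and (c), both extreme bidegrees of an obstructive form belong to $\mathcal B$. The line $a+b=d$ misses $\mathcal B$ for $d\le2$. For $d=3,4,5,6$ it meets $\mathcal B$ only at $(1,2)$, $(2,2)$, $(1,4)$, $(2,4)$, respectively. Since no word in the support begins or ends with $0$, this settles $d\le5$.

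For $d=6$, the words $(1,3)$, $(2,2)$ and $(3,1)$ remain. In (2.5), take two steps with nonzero heights $v_1,v_2$ and lengths $v_1^{-2},v_2^{-2}$. Then

$$\ell(S)=\frac{\ell(1,3)}6\,\frac{v_2}{v_1}+\frac{\ell(3,1)}6\,\frac{v_1}{v_2}+\text{const}.$$

This is bounded below only if $\ell(1,3)=\ell(3,1)=0$. ∎

*Proof of Corollary 3.* (a) At $x\in Z$ we have $(gV)(x)=0$ and $DV(x)\ne0$. Hence $((\mathrm{ad}_f^Ng)V)(x)\ne0$ for some $1\le N\le r$, and Corollary 1(v) applies.

(b) The function $V=\frac12(|x|^2+y^2)$ is a weak CLF for (2.6), with $Z=\{y=0,\ x\ne0\}$. On $Z$,

$$((\mathrm{ad}_g^kf)V)(x,0)=\frac{\partial^k}{\partial y^k}\Big|_{y=0}\ \sum_{i=1}^r x_i\,a_i(x,y)\,y^{p_i}.$$

The first nonzero term has index $k=\min\{p_i:x_i\ne0\}$, which is odd. So Corollary 1(iv) applies. ∎
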